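\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\cone}{\mathcal{F}}
\newcommand{\wa}{w^{\rm AWGN}_{\min}}
\newcommand{\wm}{w^{\rm mf}_{\min}}
\newcommand{\tlp}{t_{\rm LP}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\lo}{lo}
\DeclareMathOperator{\hi}{hi}

\begin{document}
\title{Minimum Pseudoweight of Turbo-Like Codes\\ as a Function of the Encoder Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast the minimum pseudoweight of a turbo-like code can grow with the block length $N$, in terms of the depth $d$ of its encoder, i.e., the number of constituent encoders that a bit can pass through in series. The decoder is Feldman's linear programming (LP) relaxation. The codes are binary and linear, with bounded memory, rate bounded away from zero, and $O(N)$ trellis sections per level. Interleaving and puncturing are arbitrary, and the constituent encoders may be time-varying. On the additive white Gaussian noise channel, we show that the best possible minimum pseudoweight is $\exp(\Theta((\ln N)^{d/(d+1)}))$, uniformly in $d$, and that random repeat multiple-accumulate codes reach this order. It is therefore $N^{o(1)}$ at every fixed depth, even for codes with linear minimum distance, and polynomial growth is possible exactly when $d=\Omega(\ln\ln N)$. On the binary symmetric channel, for fixed $d$ and $2^\nu$-state encoders (unterminated or terminated by tail bits), LP decoding corrects $O(N^{1-1/((2^\nu-1)d+1)}\ln N)$ worst-case errors at most, while time-varying two-state encoders can reach $N^{d/(d+1)-\epsilon}$ for any $\epsilon>0$. Thus the exponent $d/(d+1)$ is exact for two states. For such encoders, correcting a constant fraction of errors requires depth $\Omega(\ln N/\ln\ln N)$.
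\end{abstract}

\begin{IEEEkeywords}
Encoder depth, fundamental cone, hybrid concatenated codes, linear programming (LP) decoding, pseudoweight, repeat multiple-accumulate codes, 3-dimensional turbo codes.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{dding} a constituent encoder is a standard remedy for the error floor of turbo codes \cite{ber93}. In terms of minimum distance it works very well. The distance of a conventional turbo code is at most logarithmic in the block length $N$ \cite{bre04}, but a repetition code followed by two interleaved accumulators can have linear distance \cite{bms09,rav09}. The 3-dimensional turbo code (3D-TC) \cite{ber09} applies the same idea to a turbo encoder, by passing some of its parity bits through a further encoder, the patch. There is numerical evidence that its distance is also linear for suitable parameters \cite{ros11}.

Under the linear programming (LP) decoder of Feldman and Karger \cite{fk02,fel03}, the role of the minimum distance is taken by the minimum pseudoweight \cite{for01,kv03}. Rosnes, Helmling, and Graell i Amat \cite{rhg} studied this quantity for 3D-TCs on the additive white Gaussian noise (AWGN) channel. They described the fundamental cone, and found numerically that the minimum pseudoweight increases over small-to-medium block lengths, but that it typically falls short of the minimum distance when the latter is high. Their findings raise a general question. Does a patch repair the pseudoweight as it repairs the distance? If it does not, can this be done with better interleavers, better constituent encoders, or more patches?

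In this work, we answer the question for general feedforward networks of linear trellis encoders with bounded memory and linear size per level (Definition~\ref{def:enc}). The governing parameter is the depth $d$ of the network. On the AWGN channel, the best minimum pseudoweight at depth $d$ is
\[
\exp\bigl(\Theta\bigl((\ln N)^{d/(d+1)}\bigr)\bigr).
\]
The upper bound holds for every choice of interleavers, and the lower bound is reached with accumulators and random interleavers. Thus, while the minimum distance is already linear at depth two, every further level improves the attainable pseudoweight, and no fixed number of levels makes it polynomial. On the binary symmetric channel (BSC), we prove that the number of worst-case errors corrected by LP decoding is polynomially smaller than $N$ at every fixed depth. The best exponent is exactly $d/(d+1)$ for two-state encoders, and $1-\Theta(1/d)$ for any fixed number of states, when time-varying encoders are allowed.

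The corresponding questions for low-density parity-check (LDPC) codes are well studied. Koetter and Vontobel \cite{kv03} bounded the minimum AWGN pseudoweight of regular LDPC codes by $O(N^\beta)$ with $\beta<1$, and Feldman \emph{et al.} \cite{fmssw} showed that LP decoding of sufficiently expanding LDPC codes corrects a constant fraction of errors. For turbo-like codes, the asymptotic LP results that we know of are inverse-polynomial upper bounds on the word error probability of repeat-accumulate codes \cite{fk02,he05,gb09}, which have depth one. The trade-off between encoder complexity and minimum \emph{distance} was studied in \cite{bms09} for turbo-like codes and in \cite{gal13,dl24} for circuits. The latter works encode good codes by parity circuits with linearly many wires and extremely slowly growing depth. Our results show that the LP relaxation attached to an encoder requires far greater depth. Ideas taken from earlier work are identified after each theorem.

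Sections~\ref{sec:scheme} and \ref{sec:lp} define the codes and the decoder. Section~\ref{sec:awgn} treats the AWGN channel and Section~\ref{sec:bsc} the BSC. Section~\ref{sec:concl} concludes, and the main proofs are given in the appendices.

\section{Coding Scheme}\label{sec:scheme}

The following model extends the turbo-like codes of \cite{djm98}.

\begin{definition}\label{def:enc}
Let $d,\nu\ge1$ and $\kappa\ge2$ be integers. A \emph{$(d,\nu,\kappa)$ encoder} has $K\ge1$ information bits, called the \emph{variables of level $0$}, and one constituent encoder for each level $j=1,\dots,d$. This encoder has at most $\kappa K$ sections $\tau=1,2,\dots$ and computes, over $\F$,
\[
\mathbf s_\tau=\mathbf A_\tau\mathbf s_{\tau-1}+\mathbf b_\tau u_\tau,\qquad
y_\tau=\mathbf c_\tau^T\mathbf s_{\tau-1}+a_\tau u_\tau,
\]
where $\mathbf s_\tau\in\F^\nu$ and $\mathbf s_0=\mathbf 0$. The outputs $y_\tau$ are the \emph{variables of level $j$}. Each input $u_\tau$ is either the constant $0$ or is wired to a variable of level less than $j$. In the latter case, $\tau$ is called a \emph{slot}. Finally, each of $N\le\kappa K$ code bits is wired to a variable. The map from information words to codewords is required to be injective.
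\end{definition}

A variable may be used any number of times, or not at all, so the wiring covers interleaving, repetition, and puncturing. Encoders that work in parallel form a single level: we run them one after another and clear the state in between. Encoders with several inputs or outputs per step are serialized using a few more state bits, and tail bits are outputs of sections with constant input. These conventions do not change the LP relaxation.

\begin{example}
An unterminated 3D-TC with 8-state constituent encoders is a $(2,3,3)$ encoder. The turbo encoder is level~1 and the patch is level~2.
\end{example}

\begin{example}
The repeat multiple-accumulate code ${\rm RMA}(q,d)$ repeats each information bit $q$ times and passes the $N=qK$ bits through $d$ unterminated accumulators $y_\tau=y_{\tau-1}+u_\tau$, each preceded by an interleaver. Only the output of the last accumulator is sent. This is a $(d,1,q)$ encoder. Note that the repetition does not count as a level.
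\end{example}

\begin{example}
A two-state encoder that accumulates and is cleared at chosen times computes a list of parities. Hence a depth-$d$ encoding circuit of parity gates with $O(K)$ wires and outputs is a $(d,1,O(1))$ encoder.
\end{example}

\section{LP Decoding of Turbo-Like Codes}\label{sec:lp}

The \emph{local code} of level $j$ is the set of all pairs (slot values, output values) of its encoder. Different slots are different coordinates, even when they are wired to the same variable. Let $z$ be a nonnegative real vector indexed by the variables. It assigns a value to every slot through the wiring. Let $\mathcal Q$ be the set of those $z$ with entries in $[0,1]$ whose slot and output values lie in the convex hull of the local code, at every level. This convex hull is the image of the unit flows through the trellis, so $\mathcal Q$ is the relaxation of \cite{fel03,rhg} with the flow variables projected out.

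Write $\omega(z)\in\mathbb R^N$ for the values of $z$ on the code bits. The LP decoder minimizes the inner product of $\omega(z)$ with the vector of log-likelihood ratios over $z\in\mathcal Q$. It \emph{succeeds} if the transmitted codeword is the only minimizing $\omega(z)$. Reflecting the coordinates on which a given encoding equals one preserves each local convex hull. On symmetric channels we may therefore assume that the all-zero codeword is sent (cf.\ \cite[Prop.~1]{rhg}).

The \emph{fundamental cone} $\cone$ is the conic hull of $\mathcal Q$. Since every local code contains the zero word, $z\in\cone$ if and only if its slot and output values at every level are a nonnegative combination of local codewords. We call $\omega(z)$, $z\in\cone$, a \emph{pseudocodeword}. The minimum AWGN pseudoweight and the minimum max-fractional weight are
\[
\wa=\min\frac{\norm{\omega}_1^2}{\norm{\omega}_2^2},\qquad
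\wm=\min\frac{\norm{\omega}_1}{\norm{\omega}_\infty},
\]
with both minima over the nonzero pseudocodewords. From $\norm\omega_\infty^2\le\norm\omega_2^2\le\norm\omega_1\norm\omega_\infty$ we get
\begin{equation}\label{eq:compare}
\wm\le\wa\le(\wm)^2 .
\end{equation}

Let $\tlp$ be the largest $t$ such that the decoder succeeds on the BSC for every pattern of at most $t$ errors. Equivalently, it is the largest $t$ such that
\begin{equation}\label{eq:tlp}
\sum_{l\in\Sigma}\omega_l<\tfrac12\norm\omega_1
\end{equation}
for every nonzero pseudocodeword $\omega$ and every set $\Sigma$ of at most $t$ code bits. Up to an additive constant, $\tlp$ is half the minimum BSC pseudoweight \cite{for01}. Clearly, $\tlp\ge\wm/2-1$.

For an accumulator, the local cone is given by
\begin{equation}\label{eq:acc}
|y_\tau-y_{\tau-1}|\le u_\tau\le y_\tau+y_{\tau-1},\qquad y_0=0,
\end{equation}
where $u_\tau$ and $y_\tau$ now denote real values. Indeed, these inequalities say that the flows on the three nonzero edges of section $\tau$ are nonnegative.

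\section{Minimum AWGN Pseudoweight}\label{sec:awgn}

In this section, we give an upper bound for all encoders and a lower bound for the RMA ensemble.

\subsection{Upper Bound for Arbitrary Interleavers}

\begin{theorem}\label{thm:awgn-up}
Consider a $(d,\nu,\kappa)$ encoder with $\nu\le\kappa$, and let
\[
\Lambda=(\ln\kappa)^{1/(d+1)}(\ln N)^{d/(d+1)} .
\]
Then $\wm\le e^{76\Lambda}$ and $\wa\le e^{152\Lambda}$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:A}.\end{IEEEproof}

The condition $\nu\le\kappa$ can always be met by increasing $\kappa$. Since the constants are absolute, the bound remains $N^{o(1)}$ at fixed depth when $\nu=O(\ln N)$, i.e., for trellises of polynomial size. For 3D-TCs it gives $\wa\le\exp(O((\ln N)^{2/3}))$, whatever the interleavers and the fraction of bits sent to the patch. This is an asymptotic statement, and it gives no information at the block lengths examined in \cite{rhg}.

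The proof builds on two known ideas. One is to cut a trellis into blocks and use only paths that return to the zero state, as in the distance bounds of \cite{bre04,bms09}. The other is the canonical completion of \cite{kv03}, a pseudocodeword that decays with the distance from a chosen bit. Here the block lengths grow doubly exponentially with the level, and each level has its own rate of decay. A rank argument makes the construction work for arbitrary encoders and wiring.

\subsection{Lower Bound for Random Interleavers}

\begin{theorem}\label{thm:awgn-low}
Fix $q\ge3$ and let $1\le d\le\log_2\log_2N-8$. Choose the interleavers of ${\rm RMA}(q,d)$ independently and uniformly at random. With probability $1-O(N^{-1/7})$, uniformly in $d$,
\[
\wa\ge\wm\ge\exp\bigl((\ln N)^{d/(d+1)}/100\bigr).
\]
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:B}.\end{IEEEproof}

As in the analyses of LDPC codes in \cite{kv06,ads09}, the proof combines local inequalities along a weighted tree. Our tree is very unbalanced, with a different length scale in each accumulator.

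\begin{corollary}\label{cor:awgn}
Fix $\kappa\ge3$ and $1\le\nu\le\kappa$, and let $N\to\infty$ through multiples of $3$. Uniformly in $d\ge1$, the largest $\wa$ of a $(d,\nu,\kappa)$ encoder of length $N$ is $\exp(\Theta((\ln N)^{d/(d+1)}))$. It is $N^{\Omega(1)}$ if and only if $d=\Omega(\ln\ln N)$.
\end{corollary}
\begin{IEEEproof}
Let $d_0=\lfloor\log_2\log_2N\rfloor-8$. For $d\le d_0$, apply the two theorems, with $q=3$. For $d>d_0$, use ${\rm RMA}(3,d_0)$ with empty additional levels, and note that $(\ln N)^{d_0/(d_0+1)}=\Theta(\ln N)$. Finally, $(\ln N)^{1/(d+1)}$ is bounded if and only if $d=\Omega(\ln\ln N)$.
\end{IEEEproof}

\section{Number of Correctable Errors}\label{sec:bsc}

A small AWGN pseudoweight does not imply a small $\tlp$. Regular expanding LDPC codes have sublinear $\wa$ and linear $\tlp$ \cite{kv03,fmssw}. In this section, we show that turbo-like codes of fixed depth cannot have linear $\tlp$.

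\subsection{RMA Codes}

For RMA codes, the two quantities are of the same type.

\begin{proposition}\label{prop:rma}
For $q\ge2$ and any interleavers, ${\rm RMA}(q,d)$ has $\tlp\le15q\,e^{76\Lambda}$, where $\Lambda$ is as in Theorem~\ref{thm:awgn-up} with $\kappa=q$.
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:C}.\end{IEEEproof}

Together with Theorem~\ref{thm:awgn-low}, this gives $\tlp=\exp(\Theta((\ln N)^{d/(d+1)}))$ for typical RMA codes with fixed $q\ge3$ and $d$, although their minimum distance is linear when $d\ge2$ \cite{rav09}.

\subsection{Arbitrary Encoders}

Other encoders do much better than RMA codes, so the general bound requires a different argument.

\begin{theorem}\label{thm:bsc-up}
Let $S=2^\nu-1$. There is a constant $c$, depending only on $\nu$ and $\kappa$, such that every $(d,\nu,\kappa)$ encoder with $N\ge2$ has
\[
\tlp\le c\,d^2(\ln N)\,N^{1-1/(Sd+1)} .
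\]
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:D}.\end{IEEEproof}

The proof rests on the fact that the relaxation barely notices a violation of the wiring if its location is spread over many slots. A Ramsey-type lemma finds, inside any trellis, groups of slots that behave like short accumulators. Random violations in these groups keep the response of the encoder on a small set of code bits.

\begin{theorem}\label{thm:bsc-low}
For every $d\ge1$ and $\epsilon>0$ there are a constant $\kappa$ and $(d,1,\kappa)$ encoders of rate $1/(d+1)$ and arbitrarily large length $N$ with $\tlp\ge N^{d/(d+1)-\epsilon}$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:E}.\end{IEEEproof}

These encoders are time-varying. They are cascades of expanding parity layers, as in \cite{spi96}, in which each layer shrinks by a polynomial factor and is repeated to full length. The analysis of one layer adapts the $\ell_1$ argument of \cite{bgiks}.

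\begin{corollary}\label{cor:bsc}
Fix $\nu$. The following statements hold.
\begin{enumerate}
\item The supremum, over $\kappa$ and over sequences of $(d,\nu,\kappa)$ encoders with $N\to\infty$, of $\limsup\ln\tlp/\ln N$ lies between $1-1/(d+1)$ and $1-1/(Sd+1)$. For $\nu=1$ it equals $d/(d+1)$.
\item For fixed $\kappa$, $\tlp=\Omega(N)$ requires $d=\Omega(\ln N/\ln\ln N)$.
\item For fixed $d$ and $\kappa$, the failure probability of LP decoding is at least $\exp(-N^{o(1)})$ on any fixed AWGN channel, and at least $\exp(-O(N^{1-1/(Sd+1)}\ln N))$ on any fixed BSC with crossover probability $0<p<1/2$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Part 1 combines Theorems~\ref{thm:bsc-up} and \ref{thm:bsc-low}. In part 2, Theorem~\ref{thm:bsc-up} forces $N^{1/(Sd+1)}=O(d^2\ln N)$, so either $d\ge\ln N$ or $Sd+1\ge\ln N/(3\ln\ln N+O(1))$. For part 3, with inputs $\pm1$ and noise variance $\sigma^2$, a pseudocodeword of minimum pseudoweight has negative cost with probability $Q(\sqrt{\wa}/\sigma)$, where $Q$ is the Gaussian tail function. On the BSC, decoding fails whenever all bits of a fixed set $\Sigma$ violating \eqref{eq:tlp} are flipped, which for the smallest such set has probability $p^{\tlp+1}$.
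\end{IEEEproof}

\section{Conclusion}\label{sec:concl}

We have shown that, for turbo-like encoders of bounded memory and linear size per level, depth governs the attainable minimum pseudoweight. No fixed number of patches gives a polynomial AWGN pseudoweight, a linear number of LP-correctable errors, or a positive LP error exponent on either channel. These results concern the relaxation built from the encoder, and they do not limit other decoders for the same codes.

Three questions remain. The constants in the exponents of Theorems~\ref{thm:awgn-up} and \ref{thm:awgn-low} are far apart. We do not know the exact BSC exponent for $\nu\ge2$. We also do not know whether depth $O(\ln N)$ suffices for LP decoding to correct a constant fraction of errors.

\appendices

\section{Proof of Theorem~\ref{thm:awgn-up}}\label{app:A}

Notation is local to each appendix. We begin with a sufficient condition for membership in a local cone.

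\begin{lemma}\label{lem:cone}
Let $(h_e)_{e\in E}$ be vectors over $\F$. Suppose that $E$ has $m\ge2$ disjoint subsets whose vectors each span the same space as the whole family. Then every positive $x\in\mathbb R^E$ with $\max x\le(m-1)\min x$ is a nonnegative combination of words of $D=\{c\in\F^E:\sum_ec_eh_e=0\}$.
\end{lemma}
\begin{IEEEproof}
By Farkas' lemma, it suffices to show that $\gamma\cdot x\ge0$ whenever $\gamma\cdot c\ge0$ for all $c\in D$. Let $\gamma^+$ and $\gamma^-$ be the sums of $|\gamma_e|$ over the positive and the negative entries. On one of the spanning subsets, the sum of $|\gamma_e|$ is at most $(\gamma^++\gamma^-)/m$. Take the indicator vector of the negative entries, and change it within this subset to obtain a word $c\in D$. Then $0\le\gamma\cdot c\le-\gamma^-+(\gamma^++\gamma^-)/m$, so $\gamma^+\ge(m-1)\gamma^-$. Hence $\gamma\cdot x\ge\gamma^+\min x-\gamma^-\max x\ge0$.
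\end{IEEEproof}

\subsection{Blocks}

Let $\beta=(\ln N/\ln\kappa)^{1/(d+1)}$, so that $\ln N=\beta\Lambda$ and $\Lambda=\beta^d\ln\kappa$. Put $b=\lfloor\beta\rfloor$ and
\[
L_j=\kappa^{b^j},\qquad P_j=L_0L_1\cdots L_{j-1}.
\]
Then $L_d\le e^\Lambda$. If $b<36$, then $N\le e^{36\Lambda}$. If $b\ge36$ and $L_d>K$, then $N\le\kappa L_d\le e^{2\Lambda}$. Since $\wm\le N$, we may assume that $b\ge36$ and $L_d\le K$. We have
\[
\max(\kappa,2^j)\le P_j\le L_j^{2/b},\qquad P_{d+1}\le L_d^2 .
\]
For $1\le j\le d$, define the integers
\[
m_j=L_j/P_j^7,\qquad\theta_j=L_j/P_j^9\ge P_j^{b/4}.
\]

Cut level $j$ into at most $2\kappa K/L_j$ \emph{blocks}, each of at most $L_j$ consecutive sections. An information bit is its own \emph{ancestor}. The ancestors of a block, and of each of its outputs, are the ancestors of the variables wired to its slots. A variable or block of level $j$ has at most $L_1\cdots L_j=P_{j+1}/\kappa$ ancestors.

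\subsection{Live Variables}

Given a set $Z$ of information bits, we define \emph{live} variables level by level. An information bit is live if it is not in $Z$. A slot or code bit is live if its variable is. A path through a block is \emph{admissible} if it starts and ends in the zero state and has nonzero inputs only in live slots. An output is live if it equals one on some admissible path. Enlarging $Z$ can only shrink the set of live variables, and every live variable has a live ancestor.

Initially, let $Z$ contain the information bits that are ancestors of more than $P_j^5$ blocks of some level $j$, or of more than $7P_{d+1}$ code bits. By counting incidences, there are at most $\sum_j2K/P_j^4\le\sum_jK8^{-j}\le K/7$ bits of the first kind, and at most $K/7$ of the second.

For a slot $e$, let $h_e$ be the state at the end of its block caused by a single one in $e$. Repeat the following step as long as possible: if deleting at most $\nu m_j$ live slots from a block of level $j$ lowers the rank of the vectors $h_e$ of its live slots, add all ancestors of those slots to $Z$. The slots then cease to be live, so the step is applied at most $\nu$ times to each block. In total, $Z$ grows by at most
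\[
\sum_j\frac{2\kappa K}{L_j}\,\nu^2m_j\,\frac{P_j}{\kappa}
=\sum_j\frac{2\nu^2K}{P_j^6}\le\sum_j\frac K{P_j^3}\le\frac K7 .
\]
We now fix $Z$. By choosing bases greedily, we find $m_j$ disjoint spanning subsets among the live slots of each block of level $j$. In particular, every live slot equals one on some admissible path.

Requiring the zero state at the end of every block imposes at most $\sum_j2\kappa\nu K/L_j\le K/7$ linear conditions on the information word. The words that satisfy them and vanish on $Z$ form a space $U$ with
\begin{equation}\label{eq:U}
\dim U\ge3K/7 .
\end{equation}
By induction on the level, every variable that equals one in the encoding of a word of $U$ is live. By injectivity, some code bit is live. In view of \eqref{eq:compare}, the theorem follows from the next lemma.

\begin{lemma}\label{lem:live}
For every live variable $v$, there is $z\in\cone$ with $z_v>0$ and $\norm{\omega(z)}_1\le e^{76\Lambda}z_v$.
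\end{lemma}
\begin{IEEEproof}
Form a multigraph on the live information bits. For each $j$, join two bits by an edge of value $1/\theta_j$ if they are ancestors of a common block of level $j$. Each bit meets at most $P_j^6L_j=P_j^{15}\theta_j$ such edges. Choose a live ancestor $i_0$ of $v$. Let $x_i$ be the largest product of edge values along a walk from $i_0$ to $i$, with $x_{i_0}=1$, and with $x_i=0$ if there is no such walk.

Put $\alpha=68/b$, so that $\theta_j^\alpha\ge P_j^{17}$. Bounding the maximum over walks by a sum gives
\[
\sum_ix_i^{1+\alpha}\le\sum_{n\ge0}\Bigl(\sum_jP_j^{15}\theta_j^{-\alpha}\Bigr)^n\le\sum_{n\ge0}3^{-n}=\frac32 .
\]
By H\"older's inequality and $\beta/b\le37/36$,
\begin{equation}\label{eq:xnorm}
\norm x_1\le\tfrac32K^\alpha\le\tfrac32e^{70\Lambda}.
\end{equation}

Let $\lo(\cdot)$ and $\hi(\cdot)$ denote the minimum and the maximum of $x$ over the live ancestors of a variable or block. For a block $B$ of level $j$, the definition of $x$ gives $\hi(B)\le\theta_j\lo(B)$. We construct $z$ level by level, so that it vanishes on the variables that are not live, and
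\begin{equation}\label{eq:inv}
2^{-j}\lo(w)\le z_w\le(P_{j+1}/\kappa)\hi(w)
\end{equation}
for every live variable $w$ of level $j$. On the live information bits, take $z=x$.

Consider a block $B$ of level $j$. If it has no live slot, or if $\lo(B)=0$, then all its slots have value zero, and we set its outputs to zero. Otherwise, let $a=2^{-j}\lo(B)$. By \eqref{eq:inv} for the lower levels, the value of each live slot lies between $2a$ and
\[
(P_j/\kappa)\,\theta_j\,2^ja\le m_ja/2 .
\]
Distribute a total weight $2a$ uniformly over the admissible paths. These form a linear space, so they contribute exactly $a$ to every live slot and every live output. What remains on each live slot lies in $[a,(m_j-1)a]$. By Lemma~\ref{lem:cone}, the remainder is the input of a nonnegative combination of admissible paths. Define the outputs of $B$ from the sum of the two combinations. Each live output is at least $a$. It is at most the total weight of the nonzero paths, which is at most the sum of the slot values, hence at most $L_j(P_j/\kappa)\hi(B)$. This proves \eqref{eq:inv}. Admissible paths extend by zeros to local codewords, so $z\in\cone$.

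A live information bit is an ancestor of at most $7P_{d+1}$ code bits. Hence \eqref{eq:xnorm} and \eqref{eq:inv} give
\[
\norm{\omega(z)}_1\le7P_{d+1}^2\norm x_1\le11L_d^4e^{70\Lambda}.
\]
If $v$ has level $0$, then $z_v=1$. If it has level $j\ge1$, then $z_v\ge2^{-j}/\theta_j\ge1/L_d$. The lemma follows from $11\le L_d\le e^\Lambda$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:awgn-low}}\label{app:B}

We use the Tanner graph with one check $(j,\tau)$ for each section $\tau$ of each accumulator $j$. This check is adjacent to the outputs $y^j_{\tau-1}$ (if $\tau>1$) and $y^j_\tau$. It is also joined to its input variable by an edge that we call a \emph{wire}. The checks and outputs of one accumulator form a path. For $z\in\cone$, \eqref{eq:acc} says that the value of any neighbor of a check is at most the sum of the values of its other neighbors.

Let $b=((\log_2N)/80)^{1/(d+1)}$. The restriction on $d$ gives $b\ge2$. Put
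\[
L_j=2^{\lceil b^j\rceil},\quad\lambda=\lceil b^d\rceil,\quad L=L_d=2^\lambda,\quad V=L^{b+12}.
\]
Then $L_0=2$, $L_j\le L_{j-1}^{b+1}$, $2^d\le\lambda$, and $L_1\cdots L_d\le L^3$. Also, $\log_2V\le7b\cdot\frac32b^d$, so $V\le N^{1/7}$.

\subsection{The Tree of Runs}

A \emph{run} of level $j\ge1$ starts at an output $v_0$ of accumulator $j$ and moves left or right along its path. It passes the next $L_j$ outputs $v_1,\dots,v_{L_j}$ and crosses $L_j$ checks, whose input variables we denote by $u_1,\dots,u_{L_j}$. A leftward run stops if it reaches the beginning of the trellis, and the missing terms are then read as zero. For every $1\le r\le L_j$,
\begin{equation}\label{eq:run}
z(v_0)\le z(v_r)+\sum_iz(u_i).
\end{equation}
A run of level $0$ is an information bit $v_0$ that has been reached through a wire. Here $v_1=v_2=v_0$, these two terms are associated with the first two \emph{other} wires of the bit (recall that $q\ge3$), and there are no $u_i$. Thus \eqref{eq:run} holds again.

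Fix a code bit, the \emph{root}. We build a tree of weighted runs, beginning with the leftward run of level $d$ from the root, with weight $1$. A run of level $j$ and weight $\gamma$ is continued as follows.
\begin{enumerate}
\item \emph{Backward steps.} Each $u_i$ starts a run of level $j-1$ and weight $\gamma$, directed to the left if $j>1$.
\item If $\gamma/L_j\le1/L$, which is always so for $j=d$, then $v_1,\dots,v_{L_j}$ are \emph{leaves}.
\item \emph{Forward steps.} Otherwise, for each $r\ge1$, follow the wire from $v_r$ to its check $(j+1,\tau)$. If $\tau+L_{j+1}>N$, the step is \emph{blocked} and starts no run. If not, it starts a rightward run at $y^{j+1}_\tau$ and, when $\tau>1$, a leftward run at $y^{j+1}_{\tau-1}$, both of weight $\gamma/L_j$.
\end{enumerate}
In every run, average \eqref{eq:run} over $r$, and in every forward step use $z(v_r)\le z(y^{j+1}_{\tau-1})+z(y^{j+1}_\tau)$. If no step is blocked, this bounds $z({\rm root})$ by $1/L$ times the sum over the leaves. If exactly one step is blocked, we average over the other $L_j-1$ values of $r$ in that run, which at most doubles the coefficients. In both cases,
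\begin{equation}\label{eq:leaves}
z({\rm root})\le\frac2L\sum_{\text{leaves }v}z(v),
\end{equation}
where leaves are counted with multiplicity.

We next bound the size of the tree. Along a branch leading to a run, the product of $L_j$ over the forward steps, with $j$ the level being left, is less than $L$. So there are fewer than $\lambda$ forward steps. The number of backward steps from level $j$ exceeds the number of forward steps from level $j-1$ by at most one. Hence the branch has at most $2\lambda+d\le3\lambda$ steps, and the product of $L_j$ over its backward steps is at most $L_1\cdots L_d\,L^{b+1}\le L^{b+4}$. There are at most $2L^3$ sequences of levels. Each allows at most $2^\lambda L=L^2$ choices in its forward steps and $L^{b+4}$ in its backward steps. The tree therefore has at most $2L^{b+9}$ runs.

Let $H$ be the subgraph traversed by all runs and steps, including blocked steps, together with the last $L+1$ sections of every accumulator. Since $L\ge4$, it has fewer than $V$ wires, and fewer than $V$ sections in each accumulator.

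\subsection{Random Interleavers}

Build the tree with parents before children, and reveal each wire when it is first followed. Its far end is then uniform over at least $N-V$ possibilities. Call the wire an \emph{incident} if its far end is an information bit that has already been met, or lies within $V$ sections, in the same accumulator, of the root, the end of the trellis, or an end of an earlier wire. Given the past, this has probability at most $p=O(V^2/N)$. If the root is within $V$ sections of the end of its trellis, we count that as an incident too. The probability that some root has two incidents is at most
\[
N(Vp)^2+(V+1)Vp=O(V^6/N)=O(N^{-1/7}).
\]
Assume from now on that every root has at most one incident.

Deleting the wires splits $H$ into \emph{segments}, each of which is an information bit or a path of fewer than $V$ sections. Every wire starts in a segment that has already been visited. A wire that is not an incident leads to an unvisited segment that contains no trellis end. Consequently, one of the following holds for the component of the root in $H$.
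\begin{itemize}
\item It has exactly one cycle, and none of its segments contains a trellis end.
\item It is a tree, and at most one of its segments contains a trellis end.
\end{itemize}

Each step and each leaf is reached by a nonbacktracking walk from the root. Different steps have different walks. So do different leaves, except for the two leaves of a run of level $0$. A blocked step enters a segment containing a trellis end, and in a tree each segment is entered by at most one such walk. Hence at most one step is blocked, and \eqref{eq:leaves} applies.

If there is a cycle, fix a wire on it. A nonbacktracking walk with given endpoints is determined by its net signed number of passages through this wire. For the walk of a leaf, this number lies between $-3\lambda$ and $3\lambda$. In either case, then, a variable occurs as a leaf at most $2(6\lambda+1)\le14\lambda$ times.

By \eqref{eq:acc}, the sum of $z$ over level $j-1$ is at most twice its sum over level $j$. The sum over all variables is thus at most $2^{d+1}\norm{\omega(z)}_1\le2\lambda\norm{\omega(z)}_1$. Applying \eqref{eq:leaves} to every root gives $\wm\ge2^\lambda/(56\lambda^2)$. Finally, $\lambda\to\infty$ uniformly in $d$, and
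\[
\lambda\ln2\ge\frac{\sqrt{\ln2}}{80}(\ln N)^{d/(d+1)} .
\]
Since $\sqrt{\ln2}/80>1/100$, the theorem follows.

\section{Proof of Proposition~\ref{prop:rma}}\label{app:C}

Let $\Delta=\lceil2e^{76\Lambda}\rceil$. It suffices to prove $\tlp\le5q\Delta$, so we may assume $N>5q\Delta$. The trivial cases of Appendix~\ref{app:A} are then excluded, and its construction applies. The input of the last accumulator determines the information word, so by \eqref{eq:U} at least $3K/7$ of its slots are live. Cut these $N$ sections into at most $2K/(5\Delta)$ intervals of length at most $5q\Delta$. One interval contains more than $\Delta$ live slots. Hence there are live slots $\tau_0,\tau_1$ with $\Delta\le\tau_1-\tau_0<5q\Delta$.

By scaling and adding two points given by Lemma~\ref{lem:live}, we obtain $z\in\cone$ with $u_{\tau_0},u_{\tau_1}\ge1$ and $\norm{\omega(z)}_1\le\Delta$. In the last accumulator, replace $y_\tau$ by $\max(y_\tau,1)$ for $\tau_0\le\tau<\tau_1$. This preserves \eqref{eq:acc}. The new pseudocodeword has sum at least $\Delta$ on these positions and at most $\Delta$ on the others, so it violates \eqref{eq:tlp}.

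\section{Proof of Theorem~\ref{thm:bsc-up}}\label{app:D}

Call an output \emph{null} if it is zero throughout its local code. Working upward from level~1, we replace every slot wired to a null output by a constant input. This changes neither the code nor $\cone$. We may thus assume that no slot is wired to a null output.

\subsection{Two Lemmas}

The first lemma turns an approximate solution of the constraints into an exact one.

\begin{lemma}\label{lem:repair}
Let $z^\circ$ assign a value in $[0,1]$ to every variable, and let $\eta>0$. Suppose that each level has a random local codeword whose expectation is within $\eta$ of $z^\circ$ in every slot and every output. Then there is $z\in\cone$ with $\norm{z-z^\circ}_\infty\le5d\eta$.
\end{lemma}
\begin{IEEEproof}
Let $z'$ agree with $z^\circ$ on the information bits and with the given expectations on the outputs. For a slot $e$, let $a_e$ be its given expectation and $v(e)$ its variable. Then $|z'_{v(e)}-a_e|\le2\eta$.

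Set $\pi_v=1/2$ on the information bits. At level $j$, feed the encoder with independent bits of expectations
\[
\pi_e=\pi_{v(e)}+\frac{z'_{v(e)}-a_e}{4d\eta},
\]
and let $\pi_v$ be the resulting expectation of each output $v$. An output that is not null is a modulo-2 sum of a nonempty set of these bits, so its expectation is at least as close to $1/2$ as that of any summand. By induction, $|\pi_e-1/2|\le j/(2d)$ at level $j$, so the $\pi_e$ are indeed probabilities. Since $a_e+4d\eta\pi_e=z'_{v(e)}+4d\eta\pi_{v(e)}$, the vector $z=z'+4d\eta\pi$ lies in $\cone$. It is within $\eta+4d\eta$ of $z^\circ$.
\end{IEEEproof}

For a slot $e$ of a constituent encoder, let $g(e)$ be the output word caused by a single one in $e$.

\begin{lemma}\label{lem:pieces}
Let $L\ge1$ and $k=(2L)^S$. The slots of a constituent encoder can be partitioned into \emph{pieces} of at most $k$ slots, each contained in an interval of sections called its \emph{span}, so that every section lies in at most $2^\nu$ spans and every piece $P$ is of one of the following kinds.
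\begin{itemize}
\item \emph{Plain:} each $g(e)$, $e\in P$, vanishes outside the span.
\item \emph{Chained:} the words $g(e)$, $e\in P$, agree after the span, and $P$ contains slots $p_1<\dots<p_L$ such that $g(p_i)$ agrees with $g(p_1)$ from section $p_{i+1}$ onward. Here $p_{L+1}$ denotes the first position after the span.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
For $\sigma\ge e$, let $h_\sigma(e)$ be the state $\mathbf s_\sigma$ caused by a single one in $e$. Two such states that are equal remain equal, and a zero state remains zero. Call $p_1<\dots<p_L\le\tau$ a \emph{chain at time $\tau$} if, with $p_{L+1}=\tau+1$, we have $h_\sigma(p_i)=h_\sigma(p_1)$ at $\sigma=p_{i+1}-1$ for every $i$. It is then also a chain at all later times.

We first prove the following claim by induction on $s$. Let $E$ be a set of at least $(2L)^s$ slots, all at most $\tau$. If, for each $\sigma\le\tau$, the states $h_\sigma(e)$ with $e\in E$ and $e\le\sigma$ take at most $s$ values, then $E$ contains a chain at time $\tau$.

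For $s=0$ the hypothesis cannot hold. For $s\ge1$, let $p_1=\min E$. Let $\mu(e)$ be the first $\sigma\in[e,\tau]$ with $h_\sigma(e)=h_\sigma(p_1)$, or $\tau$ if there is none. Suppose that $L+1$ of the intervals $[e,\mu(e)]$ are disjoint. We may take the first of them to be $\{p_1\}$, and the left endpoints of the first $L$ then form a chain. If there are no $L+1$ disjoint intervals, then $L$ points meet all the intervals, so some point $\sigma^*$ lies in at least $2(2L)^{s-1}$ of them. At least $(2L)^{s-1}$ of these have $e<\sigma^*$. Up to time $\sigma^*-1$, the states of these slots avoid the state of $p_1$, so they take at most $s-1$ values at each time. The induction hypothesis at time $\sigma^*-1$ proves the claim.

Now sweep through the sections, keeping a set of pending slots. At time $\tau$, add $\tau$ if it is a slot, and group the pending slots by $h_\tau$. Remove the group with state zero as a plain piece. Remove every other group that contains a chain at time $\tau$ as a chained piece. The span of a removed piece runs from its first slot to $\tau$. The groups left at the end become plain pieces whose spans run to the last section.

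After each step, the pending slots have had nonzero states at all times so far. They contain no chain, since a chain lies within one group. By the claim with $s=S$, fewer than $k$ slots are pending, so pieces have at most $k$ slots. A piece whose span contains $\tau$ either begins at $\tau$ or contains one of the at most $S$ groups pending after time $\tau-1$. There are at most $S+1=2^\nu$ such pieces.
\end{IEEEproof}

\subsection{Parameters}

Let $M=\lceil\log_2(\kappa K)\rceil=O(\ln N)$ and
\[
R=N^{1/(Sd+1)},\quad m=\Bigl\lfloor\frac R{8M+4}\Bigr\rfloor,\quad L=(2M+1)m .
\]
If $m<4d\kappa$, then $R=O(d\ln N)$, and the asserted bound exceeds $N$ for a suitable $c$. So assume $m\ge4d\kappa$, and put
\[
\eta=2^\nu/m,\qquad t=\max\{2\kappa N/R,\ 10d\eta N\}.
\]
Then $t=O(d(\ln N)N/R)$. If $K/4\le(d+1)t$, the theorem follows from $\tlp\le N\le\kappa K$. We assume the opposite and prove that $\tlp<(d+2)t$.

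Apply Lemma~\ref{lem:pieces} at every level. Since $2^\nu\le2^S$,
\begin{equation}\label{eq:fanin}
(2^\nu k)^d\le(4L)^{Sd}\le R^{Sd}=N/R .
\end{equation}

\subsection{A Modified Encoder}

Sums of binary words below are over $\F$. Let $P$ be a chained piece. Let $\phi_i$ be the word that equals $g(p_1)$ from section $p_i$ onward and is zero before it. By Lemma~\ref{lem:pieces},
\begin{equation}\label{eq:disj}
\supp\bigl(g(p_i)+\phi_i\bigr)\subseteq[p_i,p_{i+1}),
\end{equation}
and these intervals are disjoint subsets of the span. Divide the indices $1,\dots,L$ into consecutive windows $W_{-M},\dots,W_M$ of size $m$. For $0\le r\le M$, let $Q_r(P)$ be the set of outputs in $\supp g(p_1)$ that lie between the first slot of $W_{-r}$ and the last slot of $W_r$, inclusive. The word $\phi_i+\phi_{i'}$, $i<i'$, is the restriction of $g(p_1)$ to $[p_i,p_{i'})$. Hence
\begin{equation}\label{eq:central}
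\supp(\phi_i+\phi_{i'})\subseteq Q_0(P)\quad\text{for }i,i'\in W_0,
\end{equation}
and for $r<M$, $i\in W_{-r-1}$, and $i'\in W_{r+1}$,
\begin{equation}\label{eq:sandwich}
Q_r(P)\subseteq\supp(\phi_i+\phi_{i'})\subseteq Q_{r+1}(P).
\end{equation}

Fix $i^*\in W_0$, and put $\hat g(e)=g(e)+\phi_{i^*}$ for $e\in P$. For a slot in a plain piece, put $\hat g(e)=g(e)$. In both cases $\hat g(e)$ vanishes outside the span of the piece. The \emph{modified encoder} has the original wiring, but each level maps its slot values $u$ to $\sum_eu_e\hat g(e)$. Let $T(v)\in\F^N$ be the word that it produces from the zero information word when a one is added to the variable $v$. For a set $Q$ of variables, let $\Gamma(Q)=\bigcup_{v\in Q}\supp T(v)$.

Draw arcs from each variable to the code bits wired to it and to the pieces with a slot wired to it, and from each piece to the outputs in its span. Every code bit in $\supp T(v)$ is reachable from $v$. Call a variable or piece \emph{light} if at most $t$ code bits are reachable from it. Anything reachable from a light variable or piece is light. A code bit is reachable from at most $(2^\nu k)^d$ information bits. By \eqref{eq:fanin} and $t\ge2\kappa N/R$, at least $K/2$ information bits are light.

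We also use the following \emph{random rule} at a level with slot values $u$. For every chained piece on which $u$ has odd weight, choose $i\in W_0$ uniformly and independently, and add the word $\phi_i$ of that piece to the true output $\sum_eu_eg(e)$. The rule has two properties.
\begin{enumerate}
\item[(a)] By \eqref{eq:central}, its output differs from $\sum_eu_e\hat g(e)$ only on the sets $Q_0(P)$ of the pieces of odd weight.
\item[(b)] Flip the chosen slots $p_i$ in $u$ and apply the true encoder. The result is a local codeword. It differs from $u$ in a given slot with probability at most $1/m$. By \eqref{eq:disj}, it differs from the output of the rule in a given position with probability at most $2^\nu/m=\eta$.
\end{enumerate}

\subsection{Choice of a Starting Level}

Let $X_j$ be the union of $\Gamma(Q_0(P))$ over the light chained pieces $P$ of level $j$. Let $j$ be the largest level for which $X_j$ has more than $t$ elements outside $\bigcup_{l>j}X_l$, and let $j=0$ if there is no such level. Put $X=\bigcup_{l>j}X_l$. Then $|X|\le dt$.

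We claim that there are sets $Q\subseteq Q'$ of light variables of level $j$ with
\begin{equation}\label{eq:QQ}
|\Gamma(Q)\setminus X|>t,\qquad|\Gamma(Q')\setminus X|\le2t,
\end{equation}
and values $z^\circ\in[0,1]$ on the levels $0,\dots,j$ that equal $1/2$ on $Q$, vanish outside $Q'$, and satisfy the hypothesis of Lemma~\ref{lem:repair} at the levels $1,\dots,j$.

\emph{Case $j=0$.} There are at most $d\kappa K/L\le K/4$ chained pieces. The information words that are supported on light bits, and whose true encoding has even weight on every chained piece, thus form a space of dimension at least $K/4$. On this space the true and the modified encoders agree. By injectivity, the set of all light information bits has $|\Gamma|\ge K/4>(d+1)t$. Add light bits to $Q$ one at a time until $|\Gamma(Q)\setminus X|>t$. Each bit adds at most $t$, so \eqref{eq:QQ} holds with $Q'=Q$. Let $z^\circ$ be $1/2$ on $Q$ and zero on the other information bits.

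\emph{Case $j\ge1$.} For a set $A$ of light chained pieces of level $j$, let
\[
Q_r(A)=\bigcup_{P\in A}Q_r(P),\qquad f_r(A)=|\Gamma(Q_r(A))\setminus X| .
\]
The set $A_0$ of all these pieces has $f_0(A_0)>t$ and $|A_0|\le2^M$. Suppose that $r<M$, $f_r(A_r)>t$, and $|A_r|\le2^{M-r}$. If $f_{r+1}(A_r)>2t$, split $A_r$ into two sets of size at most $2^{M-r-1}$. One of them, $A_{r+1}$, has $f_{r+1}(A_{r+1})>t$. This process cannot reach $A_M$, because a single light piece has $f_M\le t$. Hence there are $r<M$ and $A$ such that $Q=Q_r(A)$ and $Q'=Q_{r+1}(A)$ satisfy \eqref{eq:QQ}.

For each $P\in A$, choose independently a uniform bit $\xi$ and uniform indices $i\in W_{-r-1}$ and $i'\in W_{r+1}$. Let $Y$ be the sum of the words $\xi(\phi_i+\phi_{i'})$ over $P\in A$. Let $z^\circ$ be the expectation of $Y$ on level $j$, and zero on the lower levels. By \eqref{eq:sandwich} and independence, $z^\circ$ equals $1/2$ on $Q$ and vanishes outside $Q'$. Consider the local codeword whose input has ones at $p_i$ and $p_{i'}$ in the pieces with $\xi=1$. A given slot equals one with probability at most $1/m$. By \eqref{eq:disj}, a given output differs from $Y$ with probability at most $\eta$. At the lower levels we use the zero codeword. This proves the claim.

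\subsection{The Pseudocodeword}

Set the variables below level $j$ to zero. Draw the variables $y_v$ of level $j$ \emph{independently}, with expectations $z^\circ_v$. Compute all higher levels by the random rule, and extend $z^\circ$ by the expectations of their variables. By the claim and property (b), the hypothesis of Lemma~\ref{lem:repair} holds at every level.

All variables that become nonzero are reachable from $Q'$, so all pieces of odd weight are light. By property (a) and linearity, the resulting word of code bits agrees outside $X$ with $\sum_{v\in Q'}y_vT(v)$. It therefore vanishes outside $\Sigma=\Gamma(Q')\cup X$, and each of its bits in $\Gamma(Q)\setminus X$ is uniform. By \eqref{eq:QQ}, $|\Sigma|\le(d+2)t$, and $\omega(z^\circ)$ is supported on $\Sigma$ with sum greater than $t/2$. For the point $z\in\cone$ given by Lemma~\ref{lem:repair}, the pseudocodeword $\omega=\omega(z)$ satisfies
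\[
\sum_{l\in\Sigma}\omega_l-\sum_{l\notin\Sigma}\omega_l>\frac t2-5d\eta N\ge0 .
\]
It violates \eqref{eq:tlp}, and so $\tlp<(d+2)t$.

\section{Proof of Theorem~\ref{thm:bsc-low}}\label{app:E}

We may assume $\epsilon<1$. Let $D=10\lceil1+2/\epsilon\rceil$, let $R$ be a large integer, and put $n_j=R^{d+1-j}$ and $K=n_0$. Layer $0$ consists of the information bits. For $1\le j\le d$, layer $j$ consists of $n_j$ parity bits, and each bit of layer $j-1$ is joined by $D$ edges to parities of layer $j$, with repetitions allowed. Every edge is a slot. Each bit of layer $j$, $0\le j\le d$, is sent $R^j$ times. This is a $(d,1,\kappa)$ encoder with $N=(d+1)K$ and $\kappa=\max(D,d)+1$.

Let $s_j=\lceil n_jR^{-\epsilon}\rceil\le2n_jR^{-\epsilon}$. We choose the edges so that any $s\le2s_j$ bits of layer $j-1$ have at least $0.9Ds$ neighbors in layer $j$. For independent uniform edges, the probability that this fails is at most
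\[
\sum_{s=1}^{2s_j}\Bigl(\frac{eRn_j}s\Bigr)^s2^{Ds}\Bigl(\frac{Ds}{n_j}\Bigr)^{Ds/10}
\le\sum_{s\ge1}\Bigl(\frac{c_D}{R}\Bigr)^s,
\]
where $c_D$ depends only on $D$, and we have used $\epsilon(D/10-1)\ge2$. The required graphs thus exist for large $R$.

Let $z\in\cone$, and let $x$ and $y$ be its values on the layers $j-1$ and $j$. Order the bits of layer $j-1$ by decreasing $x$, and divide them into consecutive groups $B_0,B_1,\dots$ of size $s_j$, the last possibly smaller. Write $x(B)$ for the sum of $x$ over $B$, and give each edge the value of its endpoint in layer $j-1$. For every parity adjacent to $B_0$, mark one edge to its earliest neighbor in the order. The value of this edge is at most the value of the parity plus the values of its other edges, since this inequality holds for every local codeword.

By expansion, for each $s\le s_j$ the first $s$ bits have at most $0.1Ds$ unmarked edges. Summation by parts shows that the unmarked edges of $B_0$ have total value at most $0.1D\,x(B_0)$. For $i\ge1$, expansion of $B_0\cup B_i$ shows that at most $0.2Ds_j$ edges join $B_i$ to neighbors of $B_0$, and each has value at most $x(B_{i-1})/s_j$. Summing the inequalities of the marked edges gives
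\[
0.9D\,x(B_0)\le\norm y_1+0.1D\,x(B_0)+0.2D\norm x_1,
\]
and therefore
\begin{equation}\label{eq:layer}
x(B_0)\le\tfrac14\norm x_1+\norm y_1 .
\end{equation}

Let $\omega=\omega(z)\ne0$, let $\Omega_j$ be its sum over the copies of layer $j$, and let $\Sigma$ be a set of at most $R^{d-\epsilon}$ code bits. For $1\le j\le d$ we have $|\Sigma|\le R^{j-1}s_j$. By \eqref{eq:layer}, the copies of layer $j-1$ in $\Sigma$ have sum at most $R^{j-1}x(B_0)\le\Omega_{j-1}/4+\Omega_j/R$. Each copy of layer $d$ has value at most $\Omega_d/R^d$, so those in $\Sigma$ have sum at most $R^{-\epsilon}\Omega_d$. For large $R$,
\[
\sum_{l\in\Sigma}\omega_l\le\Bigl(\frac14+\frac1R+R^{-\epsilon}\Bigr)\norm\omega_1<\frac12\norm\omega_1 .
\]
Hence $\tlp\ge\lfloor R^{d-\epsilon}\rfloor$. Since $N=(d+1)R^{d+1}$, this is at least $N^{d/(d+1)-\epsilon}$ for large $R$.

\begin{thebibliography}{99}
\bibitem{ber93} C.~Berrou, A.~Glavieux, and P.~Thitimajshima, ``Near Shannon limit error-correcting coding and decoding: Turbo-codes,'' in \emph{Proc. IEEE Int. Conf. Commun.}, 1993.
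\bibitem{bre04} M.~Breiling, ``A logarithmic upper bound on the minimum distance of turbo codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, 2004.
\bibitem{bms09} L.~Bazzi, M.~Mahdian, and D.~A. Spielman, ``The minimum distance of turbo-like codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.
\bibitem{rav09} C.~Ravazzi and F.~Fagnani, ``Spectra and minimum distances of repeat multiple-accumulate codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.
\bibitem{ber09} C.~Berrou, A.~Graell i Amat, Y.~Ould-Cheikh-Mouhamedou, and Y.~Saouter, ``Improving the distance properties of turbo codes using a third component code: 3D turbo codes,'' \emph{IEEE Trans. Commun.}, vol.~57, 2009.
\bibitem{ros11} E.~Rosnes and A.~Graell i Amat, ``Performance analysis of 3-dimensional turbo codes,'' arXiv:1102.4773.
\bibitem{fk02} J.~Feldman and D.~R. Karger, ``Decoding turbo-like codes via linear programming,'' in \emph{Proc. IEEE Symp. Found. Comput. Sci.}, 2002.
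\bibitem{fel03} J.~Feldman, ``Decoding error-correcting codes via linear programming,'' Ph.D. dissertation, MIT, 2003.
\bibitem{for01} G.~D. Forney, Jr., R.~Koetter, F.~R. Kschischang, and A.~Reznik, ``On the effective weights of pseudocodewords for codes defined on graphs with cycles,'' in \emph{Codes, Systems, and Graphical Models}. Springer, 2001.
\bibitem{kv03} R.~Koetter and P.~O. Vontobel, ``Graph-covers and iterative decoding of finite length codes,'' in \emph{Proc. Int. Symp. Turbo Codes and Related Topics}, 2003.
\bibitem{rhg} E.~Rosnes, M.~Helmling, and A.~Graell i Amat, ``Minimum pseudoweight analysis of 3-dimensional turbo codes,'' arXiv:1103.1559.
\bibitem{fmssw} J.~Feldman, T.~Malkin, R.~A. Servedio, C.~Stein, and M.~J. Wainwright, ``LP decoding corrects a constant fraction of errors,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, 2007.
\bibitem{he05} N.~Halabi and G.~Even, ``Improved bounds on the word error probability of RA(2) codes with linear-programming-based decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.
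\bibitem{gb09} I.~Goldenberg and D.~Burshtein, ``Error bounds for repeat-accumulate codes decoded via linear programming,'' arXiv:0904.1692.
\bibitem{gal13} A.~G\'al, K.~A. Hansen, M.~Kouck\'y, P.~Pudl\'ak, and E.~Viola, ``Tight bounds on computing error-correcting codes by bounded-depth circuits with arbitrary gates,'' ECCC Report TR11-150, 2011.
\bibitem{dl24} A.~Drucker and Y.~Li, ``On the minimum depth of circuits with linear number of wires encoding good codes,'' arXiv:2402.00378.
\bibitem{djm98} D.~Divsalar, H.~Jin, and R.~J. McEliece, ``Coding theorems for `turbo-like' codes,'' in \emph{Proc. Allerton Conf.}, 1998.
\bibitem{kv06} R.~Koetter and P.~O. Vontobel, ``On the block error probability of LP decoding of LDPC codes,'' arXiv:cs/0602086.
\bibitem{ads09} S.~Arora, C.~Daskalakis, and D.~Steurer, ``Message-passing algorithms and improved LP decoding,'' in \emph{Proc. ACM Symp. Theory Comput.}, 2009.
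\bibitem{spi96} D.~A. Spielman, ``Linear-time encodable and decodable error-correcting codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, 1996.
\bibitem{bgiks} R.~Berinde, A.~C. Gilbert, P.~Indyk, H.~Karloff, and M.~J. Strauss, ``Combining geometry and combinatorics: A unified approach to sparse signal recovery,'' in \emph{Proc. Allerton Conf.}, 2008.
\end{thebibliography}

\end{document}
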